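# A sharp high-probability threshold for smoothing in the cross-entropy method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cross-entropy (CE) method on $n$ binary variables with smoothing sequence $\alpha_t=1/(\kappa t)$, where $\kappa\ge(\ln n)^2$. We assume a uniform initial distribution, a subexponential sample size, and an elite fraction bounded away from 0 and 1. The sufficient condition of Costa, Jones and Kroese for generating an optimal solution requires $\kappa\ge n$. We show that, for success on every objective function with probability tending to 1 as $n\to\infty$, there is a sharp threshold at $\kappa^*\approx0.603\,(In)^{2/3}$, where $I$ is the selection intensity. Below the threshold, we construct functions whose optimum is, with high probability, never generated. Above it, we determine the exponential growth rate of the worst-case search time.

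*Keywords:* Cross-entropy method; Smoothing sequence; Sharp threshold; Lower bound

## 1. Introduction

The cross-entropy (CE) method [9] searches a discrete set by sampling from a product distribution and moving that distribution towards the best members of each sample. The size of the move at iteration $t$ is a smoothing parameter $\alpha_t$. If these parameters are too large, the probability of an optimal solution may decay so quickly that it is never sampled. This paper asks how large they can be.

Costa, Jones and Kroese [2] proved that, for every objective function of $n$ binary variables, an optimal solution is generated almost surely if

$$\sum_{t\ge1}A_t^{\,n}=\infty,\qquad\text{where }A_t=\prod_{v=1}^t(1-\alpha_v).\tag{1}$$

They singled out the sequence $\alpha_t=1/(nt)$, which is the largest member of the family $\alpha_t=1/(\kappa t)$ that satisfies (1). For $\kappa\le(1-\varepsilon)n$ and sample size $N$, their estimate guarantees a success probability of only $O(N2^{-n})$. Szita and Lőrincz [10] adapted the analysis of [2] to online variants. Wu and Kolonko [11] extended it to a more general sampling model, and showed that convergence of the sampling distribution is compatible with reaching an optimum. Running times are known for particular functions [7,12]. To our knowledge, no earlier result valid for all objective functions lowers the exponent $n$ in (1).

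That exponent allows all $n$ marginal probabilities to decay at the greatest possible rate simultaneously. This possibility cannot be ignored in an almost sure guarantee (Remark 2). Our main result, Theorem 3, shows that it can be ignored when we ask for success with probability tending to 1. Under the assumptions in the abstract, $n$ can then be replaced by any fixed multiple greater than 1 of

$$\kappa^*=\left(\frac{3\ln2}{\sqrt2\,\pi}\,In\right)^{2/3},\tag{2}$$

and by no fixed multiple less than 1.

The exponent $2/3$ can be explained informally. Measure time by $s=\sum_{v\le t}\alpha_v$. Selection needs time of order $\sqrt k$ to make the correct values of $k$ components rare, but thereafter it can suppress all of them at full rate. The logarithm of the probability of the optimum can therefore fall by an amount of order $s^3$, while $e^{\kappa s}$ iterations are performed. The search succeeds if $\kappa s$ ever exceeds $n\ln2$ plus this cubic term.

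Several ingredients come from other fields. Selection intensities and the arcsine scale for frequencies are classical in population genetics. Liu and Woolliams [8] optimize the trajectory of an allele under selection, and Hledík, Barton and Tkačik [5] give general limits on what selection can accomplish. Selection intensities also appear in early approximate analyses of estimation of distribution algorithms (see [7, Section 4]). The allocation problem behind the constant in (2) is that of minimizing the total completion time of equal jobs with square-root speedup. It was solved by Berg, Vesilo and Harchol-Balter [1, Theorems 7 and 8], and the weights $\sqrt{2j-1}$ below correspond to their solution. Our contribution is to show that this problem limits the CE algorithm on every objective function, and that a fixed objective function can make the algorithm attain the limit to any prescribed accuracy.

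Section 2 states the algorithm and our assumptions. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2. The CE algorithm and standing assumptions

Let $S:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$ be a function to be maximized, and write $f(\mathbf x;\mathbf p)=\prod_i p_i^{x_i}(1-p_i)^{1-x_i}$. We consider the algorithm of [2], started from the uniform distribution and never stopped.

**Algorithm 1** (*CE algorithm*). Put $\mathbf p_0=(\frac12,\dots,\frac12)$. For $t=1,2,\dots$:

1. Draw $N$ independent vectors from $f(\cdot;\mathbf p_{t-1})$.
2. Select the $N_{\rm b}$ vectors with the largest values of $S$ (the *elite*), using any rule for ties. Let $\mathbf w_t$ be their average.
3. Put $\mathbf p_t=(1-\alpha_t)\mathbf p_{t-1}+\alpha_t\mathbf w_t$.

Let $\mathscr F_t$ denote the history up to iteration $t$. Let $H\le\infty$ be the first iteration at which an optimal solution is drawn.

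The parameters $N$, $N_{\rm b}$ and $\alpha_t\in(0,1)$ are deterministic and may depend on $n$. Throughout, we assume that for some fixed $\delta>0$,

$$\delta\le N_{\rm b}/N\le1-\delta,\qquad \ln N=o(n).\tag{3}$$

"With high probability" means with probability tending to 1 as $n\to\infty$. In statements about every $S$, this convergence is uniform in $S$.

For an integrable random variable $Y$, let $\Lambda(Y)$ be the expected average of the $N_{\rm b}$ largest among $N$ independent copies of $Y$. The *selection intensity* is $I=\Lambda(Z)$, where $Z$ is standard normal. We put

$$\beta=\frac{\sqrt2\,\pi}{3I},\qquad\text{so that}\qquad\beta(\kappa^*)^{3/2}=n\ln2.$$

With $A_0=1$, define

$$s_t=\sum_{v=1}^t\alpha_v,\qquad \nu^2=\sum_{t\ge1}\left(\frac{\alpha_t}{A_{t-1}}\right)^2,\qquad\eta=\nu\ln n.$$

We call the smoothing *slow* if $\eta\to0$ as $n\to\infty$. We shall see that $\alpha_t=1/(\kappa t)$ is slow when $\kappa\ge(\ln n)^2$.

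Finally, let $\theta(y)=2\arcsin\sqrt y$, so that $\theta(\frac12)=\pi/2$ and $\theta'(y)=(y(1-y))^{-1/2}$. Let $c_j=\sqrt{2j-1}$. Then

$$\sum_{j=1}^dc_j^2=d^2,\qquad\frac{(2d)^{3/2}}3\le\sum_{j=1}^dc_j\le\frac{(2d+1)^{3/2}}3,\tag{4}$$

where the inequalities follow by comparison with integrals, using concavity of the square root for the first.

## 3. Threshold results

Section 3.1 collects three estimates. In Section 3.2 we bound the speed at which a solution can lose probability, and construct a matching example. The threshold is derived in Section 3.3.

### 3.1. Preliminary estimates

Let $\mathbf X\sim f(\cdot;\mathbf p)$. A *linear form* is a random variable $Y=\sum_ia_i(X_i-p_i)$. We write $\sigma(Y)$ for its standard deviation.

**Lemma 1** (*Response to selection*).

(a) *If $Y$ is integrable and $Y^\circ$ is an independent copy, then $\Lambda(Y)-\mathbb EY\ge\frac\delta2\mathbb E|Y-Y^\circ|$. Moreover, $\delta/\sqrt\pi\le I\le1/\delta$.*

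(b) *Every linear form satisfies $|\Lambda(Y)-I\sigma(Y)|\le\delta^{-1}\max_i|a_i|$.*

**Proof.** (a) Suppose that $M$ of the $N$ copies exceed a level $y$. The proportion exceeding $y$ among the largest $N_{\rm b}$, minus the proportion among all $N$, equals

$$\min\left\{\frac{M(N-N_{\rm b})}{NN_{\rm b}},\frac{N-M}N\right\}\ge\delta\,\frac{M(N-M)}{N(N-1)}.$$

The right side has expectation $\delta\,\mathbb P(Y>y)\mathbb P(Y\le y)$. Integrating over $y$ proves the first claim. The bounds on $I$ follow from $\mathbb E|Z-Z^\circ|=2/\sqrt\pi$ and $I\le(N/N_{\rm b})\mathbb E|Z|$.

(b) By the mean central limit theorem [3, Theorem 1.1], a sum $Y$ of independent centred variables $Y_i$ with total variance $\sigma^2>0$ can be coupled with $Z$ so that $\mathbb E|Y-\sigma Z|\le\sigma^{-2}\sum_i\mathbb E|Y_i|^3$. For a linear form, this bound is at most $\max_i|a_i|$. Take $N$ independent copies of the coupling. The claim follows because the average of the $N_{\rm b}$ largest entries of a vector is $N_{\rm b}^{-1}$-Lipschitz in the $\ell_1$ norm. The case $\sigma=0$ is trivial. □

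We now introduce a continuous time variable $s\in[0,\sum_t\alpha_t)$. For $s\in[s_{t-1},s_t)$, put $\mathbf p(s)=\mathbf p_{t-1}$. For a function $Y$ on $\{0,1\}^n$, let $\mathbb E^*Y$ be the conditional expectation, given $\mathscr F_{t-1}$, of the average of $Y$ over the elite of iteration $t$. Other expectations "at time $s$" refer to $\mathbf X\sim f(\cdot;\mathbf p(s))$. The functional $\mathbb E^*$ is linear, and for every $S$ and every rule for ties,

$$\mathbb E^*Y\le\Lambda(Y).\tag{5}$$

Define

$$h_i(s)=\mathbb E^*(X_i-p_i),\qquad q_i(s)=\frac12\exp\int_0^s\frac{h_i}{p_i},\qquad r_i(s)=\frac{q_i(s)}{p_i(s)}.$$

Then $h_i/p_i\ge-1$ and $\dot q_i=r_ih_i$. Here a dot denotes the derivative in $s$, and statements about derivatives hold almost everywhere. The next lemma shows that $\mathbf q$ approximates $\mathbf p$ for all time.

**Lemma 2** (*Sampling noise*). *For slow smoothing and every $S$, the event*

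$$\mathscr G=\{|\ln r_i(s)|\le\eta\text{ for all }i\text{ and }s\}$$

*holds with high probability.*

**Proof.** Fix $i$ and write $p_{t,i}=p_{t-1,i}(1+\Delta_t)$, where $\Delta_t=\alpha_t(w_{t,i}-p_{t-1,i})/p_{t-1,i}$. Put $D_t=\Delta_t-\mathbb E(\Delta_t\mid\mathscr F_{t-1})$. Since $p_{t-1,i}\ge A_{t-1}/2$, both $|\Delta_t|$ and $|D_t|$ are at most $2\alpha_t/A_{t-1}\le2\nu$. The maximal Azuma–Hoeffding inequality [6] gives

$$\mathbb P\Big(\sup_T\Big|\sum_{t\le T}D_t\Big|>\eta/2\Big)\le2e^{-(\ln n)^2/32}.$$

For large $n$ we also have $\sum_t|\ln(1+\Delta_t)-\Delta_t|\le4\nu^2$. The integral of $h_i/p_i$ over $[s_{t-1},s_t)$ equals $\mathbb E(\Delta_t\mid\mathscr F_{t-1})$, and its integral over part of that interval has modulus at most $2\nu$. Since $4\nu^2+2\nu\le\eta/2$ for large $n$, a union bound over $i$ completes the proof. □

From now on, $n$ is large enough that $\frac34\le r_i\le\frac43$ on $\mathscr G$.

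**Lemma 3** (*Generating a given vector*). *Let $H_{\mathbf x}$ be the first iteration at which $\mathbf x$ is drawn, and let $\phi_t=f(\mathbf x;\mathbf p_{t-1})$. For $y>0$ and $T\in\mathbb N$,*

$$\mathbb P\Big(H_{\mathbf x}>T,\ N\sum_{t\le T}\phi_t\ge y\Big)\le e^{-y},\qquad\mathbb P\Big(H_{\mathbf x}<\infty,\ N\sum_{t\le H_{\mathbf x}}\phi_t\le y\Big)\le y.$$

**Proof.** The first bound holds because $1\{H_{\mathbf x}>t\}\exp(N\sum_{v\le t}\phi_v)$ is a supermartingale. Since $\phi_t$ is $\mathscr F_{t-1}$-measurable, the second probability is at most $\mathbb E\sum_tN\phi_t\,1\{N\sum_{v\le t}\phi_v\le y\}\le y$. □

### 3.2. Losing an optimal solution

The analysis in [2] rests on the inequality $2^nf(\mathbf x;\mathbf p_t)\ge A_t^n$, whose right side is approximately $e^{-ns_t}$. We replace $ns_t$ by a cubic term whose coefficient is bounded independently of $n$, together with smaller terms in $n$.

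**Theorem 1** (*Cubic bound*). *For each $\varepsilon>0$ there is a constant $C=C(\varepsilon,\delta)$ with the following property. For slow smoothing, every $S$ and every $\mathbf x$, with high probability, for all $t$,*

$$-(1+\varepsilon)\frac{4s_t^3}{27\beta^2}-C(\sqrt n\,s_t+n\eta)\ \le\ \ln\big(2^nf(\mathbf x;\mathbf p_t)\big)\ \le\ C(\sqrt n\,s_t+n\eta).$$

**Proof.** Complementing components if necessary, we may take $\mathbf x=\mathbf 1=(1,\dots,1)$. We work on $\mathscr G$. There the middle expression differs from $\sum_i\ln(2q_i(s))$, with $s=s_t$, by at most $n\eta$.

Apply (5) and Lemma 1 to the linear form with coefficients $\operatorname{sign}h_i$. At all times,

$$\sum_i|h_i|\le I\sqrt n/2+1/\delta\le2\sqrt n/\delta.\tag{6}$$

Since $\ln(2q_i(s))\le2q_i(s)-1\le4\int_0^s|h_i|$, the upper bound follows.

For the lower bound, fix a small $\omega\in(0,\frac14)$, and let $\tau_i\le\infty$ be the first time at which $q_i=\omega$. Before $\tau_i$ we have $p_i\ge\omega/2$, and at all times $h_i/p_i\ge-1$. Hence

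$$\ln(2q_i(s))\ge-\frac2\omega\int_0^s|h_i|-(s-\tau_i)_+.\tag{7}$$

By (6), it remains to bound $\sum_i(s-\tau_i)_+$.

Label the components with $\tau_i\le s$ as $1,\dots,d$, in such a way that $\tau_1\ge\dots\ge\tau_d$. At an earlier time $s'$, those among them with $\tau_j>s'$ are $1,\dots,\ell$ for some $\ell=\ell(s')$. At time $s'$, consider

$$Y=-\sum_{j\le\ell}c_j\,1\{q_j<\tfrac12\}\,\theta'(q_j)\,r_j\,(X_j-p_j).$$

The labelling depends on the future. This is harmless, because (5) holds for all linear forms simultaneously.

By (4), $\sigma(Y)\le(1+O(\eta))\ell$. The coefficients of $Y$ have modulus at most $4\sqrt{\ell/\omega}$. Thus, for large $n$, Lemma 1 gives

$$\mathbb E^*Y\le(1+O(\eta))I\ell+4\delta^{-1}\sqrt{\ell/\omega}\le(1+\omega)I\ell+C_1,$$

where $C_1=C_1(\omega,\delta)$. On the other hand, $\mathbb E^*Y$ is the rate of decrease of $\sum_{j\le\ell}c_j\theta(\min\{q_j,\frac12\})$. Integrating over $s'\in[0,s]$, and using $\int_0^s\ell=\sum_{j\le d}\tau_j$, we obtain

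$$\Big(\frac\pi2-\theta(\omega)\Big)\sum_{j\le d}c_j\le(1+\omega)I\sum_{j\le d}\tau_j+C_1s.$$

Put $\beta_\omega=\beta\,(1-2\theta(\omega)/\pi)/(1+\omega)$. By (4),

$$\sum_i(s-\tau_i)_+\le ds-\beta_\omega d^{3/2}+\frac{C_1s}I\le\frac{4s^3}{27\beta_\omega^2}+\frac{C_1s}I,$$

where the last step maximizes over real $d\ge0$. Choose $\omega$ so that $\beta^2/\beta_\omega^2\le1+\varepsilon$, and sum (7) over $i$. □

We next describe the example. Given integers $m\le k\le n$, choose disjoint *blocks* $J_1,\dots,J_m$ of $b=\lfloor k/m\rfloor$ components each. Put

$$y_j(\mathbf x)=\frac1b\sum_{i\in J_j}x_i,\qquad R(\mathbf x)=\#\{j:y_j(\mathbf x)>0\}.$$

List the vectors of $\{0,1\}^n$ in increasing lexicographic order of

$$\Big(R(\mathbf x),\ \ \sum_{j=1}^mc_j\,\theta(y_j(\mathbf x)),\ \ \sum_{i=1}^n2^ix_i\Big),\tag{8}$$

and let $S_0(\mathbf x)$ be minus the position of $\mathbf x$ in the list. Define $S_{k,m}(\mathbf 1)=1$, and $S_{k,m}=S_0$ elsewhere. Then $S_{k,m}$ is injective, and its optimum is $\mathbf 1$.

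The second entry of (8) divides the selection among the blocks in the proportions suggested by the preceding proof. The first entry keeps a block suppressed once its ones have become rare. The third only removes ties.

**Theorem 2** (*Matching example*). *Let $\varepsilon\in(0,1)$, and fix $m$ with $(1+\frac1{2m})^{3/2}<1+\varepsilon$. Suppose that $k\le n$, that $k\to\infty$, and that the smoothing is slow. On $S_{k,m}$, with high probability, for all $t<H$,*

$$\ln\big(2^nf(\mathbf 1;\mathbf p_t)\big)\le-(1-\varepsilon)ks_t+(1+\varepsilon)\beta k^{3/2}+n\eta.\tag{9}$$

**Proof.** The runs on $S_{k,m}$ and $S_0$ can be coupled to agree until $\mathbf 1$ is drawn. It therefore suffices to prove (9) for all $t$, for the run on $S_0$, on the event $\mathscr G$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in time and over $\mathscr G$. They may depend on $m$ and $\delta$.

Only identical vectors can tie, so we may suppose that ties are broken uniformly at random. At a given time, let $g(\mathbf x)$ be $N/N_{\rm b}$ times the probability that the first member of the sample is elite, given that it equals $\mathbf x$. Then $\mathbb E^*Y=\mathbb E(gY)$ and $\mathbb Eg=1$. An elite vector is at least as good as $N-N_{\rm b}$ other members of the sample. Markov's inequality therefore gives

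$$0\le g(\mathbf x)\le\min\big\{\delta^{-1},\ \delta^{-2}\,\mathbb P(S_0(\mathbf X)\le S_0(\mathbf x))\big\}.\tag{10}$$

Since $S_0$ decreases in every component, $g$ is nonincreasing in every component. Harris's inequality [4] states that a nonincreasing and a nondecreasing function of independent bits have nonpositive covariance. In particular, $h_i=\operatorname{Cov}(g,X_i)\le0$. Hence each $q_i$ is nonincreasing in time, $q_i\le\frac12$, and $p_i\le\frac23$.

Define

$$z_j=\frac1b\sum_{i\in J_j}q_i,\qquad V_j=\frac1b\sum_{i\in J_j}(q_i-z_j)^2,\qquad u_j=\mathbb P(y_j=0).$$

Since $e^{-2p}\le1-p\le e^{-p}$ for $0\le p\le\frac23$,

$$e^{-4bz_j}\le u_j\le e^{-bz_j/2}.\tag{11}$$

Put $\zeta=b^{-1/8}$. Call block $j$ *active* if $u_j\le\zeta$, and *extinct* if $u_j\ge1-\zeta$. By (11), an active block has $bz_j\ge\frac14\ln(1/\zeta)\to\infty$, whereas an extinct block has $bz_j\le4\zeta$. Since $z_j$ is nonincreasing, an extinct block never becomes active again.

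Call a time *regular* if every block is active or extinct. At such a time, let $U$ be the set of active blocks. Call $\mathbf x$ *typical* if $\{j:y_j(\mathbf x)>0\}=U$. A sampled vector is typical with probability at least $1-m\zeta$.

*Step 1: the irregular times have total length $O(b^{1/4})$.*

Let $d_j=\operatorname{Cov}(g,1\{y_j=0\})$. Harris's inequality and (10) give $0\le d_j\le u_j/\delta$. The function $by_j+1\{y_j=0\}$ is nondecreasing in $\mathbf x$, so $\sum_{i\in J_j}h_i+d_j\le0$. As every $h_i\le0$, this yields $-b\dot z_j\ge d_j/2$. By (11), the quantity $Q=\sum_je^{-bz_j/2}$ therefore satisfies

$$\dot Q\ge\frac14\sum_ju_jd_j\ge\frac\delta4\sum_jd_j^2\ge\frac\delta{4m}\Big(\sum_jd_j\Big)^2.$$

The elite have the smallest values of $R$ in the sample. By Lemma 1(a), and because $|R-R^\circ|\le m$,

$$\sum_jd_j=\Lambda(-R)+\mathbb ER\ge\frac\delta2\mathbb E|R-R^\circ|\ge\frac\delta m\operatorname{Var}R=\frac\delta m\sum_ju_j(1-u_j).$$

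At an irregular time the last sum is at least $\zeta/2$. Since $Q$ is nondecreasing and lies in $[0,m]$, the irregular times have total length $O(\zeta^{-2})=O(b^{1/4})$.

*Step 2: at regular times, selection acts along a single linear form.*

Fix a regular time with $U\ne\emptyset$. For $j\in U$, put

$$Y_j=-\frac{\theta'(z_j)}{\sqrt b}\sum_{i\in J_j}r_i(X_i-p_i),\qquad\text{and let}\qquad Y=\sum_{j\in U}c_jY_j.$$

The $Y_j$ are independent, and their coefficients are $O((bz_j)^{-1/2})=o(1)$. Moreover,

$$\mathbb E^*Y_j=-\sqrt b\,\frac{d}{ds}\theta(z_j),\qquad\operatorname{Var}Y_j=(1+O(\eta))\gamma_j,\tag{12}$$

where

$$\gamma_j=\frac{\sum_{i\in J_j}q_i(1-q_i)}{bz_j(1-z_j)}=1-\frac{V_j}{z_j(1-z_j)}\in[\tfrac12,1].$$

In particular, $\frac12\le\sigma(Y)\le m+o(1)$. We claim that every linear form $\tilde Y$ with coefficients $o(1)$ and variance $O(1)$ satisfies

$$\mathbb E^*\tilde Y=I\,\frac{\operatorname{Cov}(Y,\tilde Y)}{\sigma(Y)}+o(1).\tag{13}$$

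We first treat $\tilde Y=Y$. Let $\bar z_j=\mathbb Ey_j=(1+O(\eta))z_j$, and put

$$W=-\sqrt b\sum_{j\in U}c_j\big(\theta(y_j)-\theta(\bar z_j)\big).$$

For $y\in[0,1]$ and $z\in(0,\frac23]$,

$$|\theta(y)-\theta(z)-\theta'(z)(y-z)|=O\big((y-z)^2z^{-3/2}\big).$$

For $z/2\le y\le\frac56$ this is Taylor's theorem. For $y<z/2$ the left side is $O(\sqrt z)$, and for $y>\frac56$ it is $O(z^{-1/2})$, which suffices in both cases.

Since $\operatorname{Var}y_j\le\bar z_j/b$, the variable $W$ differs from its linearization by $O(\sum_{j\in U}(bz_j)^{-1/2})$ in $L^1$. The coefficients of that linearization agree with those of $Y$ up to factors $1+O(\eta)$. Hence $\mathbb E|W-Y|=o(1)$.

Now compare the elite with the $N_{\rm b}$ members of the sample having the largest values of $Y$. Pair the members belonging only to the second set with those belonging only to the first. If both members of a pair are typical, then by (8) the elite member has at least as large a value of $W$. Its deficit in $Y$ is then at most the sum of $|W-Y|$ over the pair.

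If the sample contains $M$ atypical members, the remaining pairs involve at most $2M$ members. By Cauchy–Schwarz, their total deficit is at most $(2M\sum Y^2)^{1/2}$, where the sum runs over the sample. Taking expectations and dividing by $N_{\rm b}$ gives

$$0\le\Lambda(Y)-\mathbb E^*Y\le\delta^{-1}\big(\mathbb E|W-Y|+\sigma(Y)\sqrt{2m\zeta}\big)=o(1).$$

Thus $\mathbb E^*Y=I\sigma(Y)+o(1)$, by Lemma 1(b).

For general $\tilde Y$ and $|\mu|\le1$, inequality (5) and Lemma 1(b) give

$$\begin{aligned}\mathbb E^*Y+\mu\,\mathbb E^*\tilde Y&\le I\sigma(Y+\mu\tilde Y)+o(1)\\&\le I\sigma(Y)+\mu I\,\frac{\operatorname{Cov}(Y,\tilde Y)}{\sigma(Y)}+O(\mu^2)+o(1).\end{aligned}$$

Subtract $\mathbb E^*Y$ and divide by $|\mu|$. Taking arbitrarily small fixed $\mu$ of either sign proves (13).

*Step 3: the total lifetime of the blocks.*

Let $\tau_j$ be the supremum of the regular times at which block $j$ is active. Time 0 is one such time. The block is active at all regular times before $\tau_j$, and extinct at all regular times after $\tau_j$.

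Apply (13) to $Y_j$ and use (12). At regular times before $\tau_j$, the nonincreasing function $\theta(z_j)$ decreases at rate at least $I/(3m\sqrt b)$. Consequently, for every $\omega\in(0,\frac12]$,

$$\text{length of }\{s<\tau_j:\ s\text{ regular},\ z_j(s)\le\omega\}\le3m\sqrt b\,\theta(\omega)/I.\tag{14}$$

Taking $\omega=\frac12$ and using Step 1 shows that $\tau_j=O(\sqrt b)$.

To obtain the sharp constant, we show that the components of a block stay close together. We have $\sqrt b\,\dot V_j=2\,\mathbb E^*\tilde Y$, where

$$\tilde Y=b^{-1/2}\sum_{i\in J_j}(q_i-z_j)\,r_i\,(X_i-p_i).$$

By (5) and Lemma 1, $\sqrt b\,\dot V_j\le O(1)$ at all times. At a regular time before $\tau_j$,

$$\operatorname{Cov}(Y,\tilde Y)=-\frac{c_j\theta'(z_j)}b\sum_{i\in J_j}(q_i-z_j)\,q_i(1-q_i)+O\big(\eta\,z_j\theta'(z_j)\big).$$

The sum is nonnegative, because $\sum_{i\in J_j}(q_i-z_j)=0$ and $q(1-q)$ increases on $[0,\frac12]$. The error term is $O(\eta)$. So (13) gives $\sqrt b\,\dot V_j\le o(1)$ at these times. Since $V_j(0)=0$ and $\tau_j=O(\sqrt b)$, Step 1 now implies that $V_j\le\omega_n^2$ on $[0,\tau_j)$, for some deterministic positive sequence $\omega_n\to0$.

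It follows that $\gamma_j\ge1-2\omega_n$ whenever $s<\tau_j$ and $z_j>\omega_n$. Apply (14) with $\omega=\omega_n$, together with Step 1. Outside a set of length $o(\sqrt b)$, every time $s<\max_j\tau_j$ is regular, has $U=\{j:\tau_j>s\}$, and has $\gamma_j=1-o(1)$ for all $j\in U$. At such times,

$$-\sqrt b\,\frac d{ds}\sum_{j=1}^mc_j\theta(z_j)\ge\mathbb E^*Y=I\Big(\sum_{j\in U}c_j^2\Big)^{1/2}+o(1)\ge I|U|-o(1).$$

The last inequality uses (4) and the fact that $c_j$ increases with $j$. At all other times the left side is nonnegative. Integrating yields

$$\sum_{j=1}^m\tau_j\le\sqrt b\,\Big(\frac\pi{2I}\sum_{j=1}^mc_j+o(1)\Big).\tag{15}$$

*Step 4: extinct blocks decay at almost the full rate.*

Consider a regular time after $\tau_j$, and let $i\in J_j$. Given $X_i=1$, with probability at least $1-m\zeta$ every active block contains a one. In that case $R(\mathbf X)\ge|U|+1$, so $\mathbf X$ is worse than every typical vector, and (10) gives $g(\mathbf X)\le m\zeta/\delta^2$. Otherwise we use $g\le1/\delta$. Therefore

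$$1+h_i/p_i=\mathbb E(g\mid X_i=1)\le2m\zeta/\delta^2.$$

Since $h_i\le0$ at all times, Step 1 shows that for every $s$,

$$\ln(2q_i(s))\le-(1-2m\zeta/\delta^2)\,s+\tau_j+O(b^{1/4}).$$

Components outside the blocks satisfy $\ln(2q_i)\le0$. Summing over all components, and using (15) and (4), we obtain

$$\sum_{i=1}^n\ln(2q_i(s))\le-(1-o(1))ks+\Big(\big(1+\tfrac1{2m}\big)^{3/2}+o(1)\Big)\beta k^{3/2}.$$

On $\mathscr G$, this implies (9) for large $n$. □

**Remark 1.** The minimum of $-ks+\beta k^{3/2}$ over $k$ is $-4s^3/(27\beta^2)$. When $s$ is of order $n^{1/3}$, the remaining terms in Theorems 1 and 2 are $o(s^3)$. Thus the coefficient $4/(27\beta^2)$ in Theorem 1 cannot be reduced.

**Remark 2.** An elementary argument shows why an almost sure guarantee cannot be improved in the same way. Fix $n$, and let $\alpha_t=1/(\kappa t)$ with $2\le\kappa<n$. Then $\mathbb P(H=\infty)>0$ on $S_{k,m}$.

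To see this, consider the run on $S_0$ and put $M_t=A_t^{-1}\sum_ip_{t,i}$. By (10), $g(\mathbf x)\le\delta^{-2}\sum_ip_i$ for $\mathbf x\ne\mathbf 0$. Hence

$$\mathbb E(M_t\mid\mathscr F_{t-1})\le M_{t-1}+2\delta^{-2}M_{t-1}^2(A_{t-1}-A_t).$$

Choose $t_0$ with $2\delta^{-2}n^2A_{t_0}\le n/4$ and $N\sum_{t\ge t_0}A_t^n\le\frac18$. Condition on the event, of positive probability, that only $\mathbf 0$ is drawn up to iteration $t_0$. Then $M_{t_0}=n/2$, and optional stopping shows that $M_t$ never exceeds $n$ with probability at least $\frac14$. In that case $f(\mathbf 1;\mathbf p_t)\le A_t^n$ for all $t$, by the arithmetic–geometric mean inequality. Lemma 3, applied from iteration $t_0$, leaves conditional probability at least $\frac18$ that $\mathbf 1$ is never drawn.

### 3.3. Harmonic smoothing sequences

For $\lambda\in(1,\infty]$, let $\xi(\lambda)$ be the unique root in $[1,\frac32)$ of

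$$\xi-\frac{4\xi^3}{27\lambda^3}=1.\tag{16}$$

This root exists because the left side increases on $[0,\frac32]$, is at most 1 at $\xi=1$, and exceeds 1 at $\xi=\frac32$. Note that $\xi(\infty)=1$, and that $\xi(\lambda)\to\frac32$ as $\lambda\downarrow1$.

**Theorem 3** (*Sharp threshold*). *Assume (3). Let $\alpha_t=1/(\kappa t)$, where $\kappa\ge(\ln n)^2$ and $\kappa/\kappa^*\to\lambda\in[0,\infty]$. Let $\varepsilon\in(0,1)$.*

(a) *If $\lambda>1$, then for every objective function, $H\le2^{(\xi(\lambda)+\varepsilon)n}$ with high probability.*

(b) *If $\lambda>1$, there are injective objective functions for which $H>2^{(\xi(\lambda)-\varepsilon)n}$ with high probability.*

(c) *If $\lambda<1$, there are injective objective functions for which $H=\infty$ with high probability.*

(d) *If $\kappa/\sqrt n\to\infty$, then for every objective function with a unique optimum, $H>2^{(1-\varepsilon)n}$ with high probability.*

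**Proof.** We have

$$\frac{\ln t}\kappa\le s_{t-1}\le\frac{1+\ln t}\kappa,\qquad A_{t-1}\ge e^{-2s_{t-1}}\ge(et)^{-2/\kappa}.$$

Hence $\nu=O(1/\kappa)$ and $\eta=O(1/\ln n)$, so the smoothing is slow. By Lemma 1(a), $\kappa^*$ is of order $n^{2/3}$. Let $\mathbf x^*$ be an optimal solution, and put $\phi_t=f(\mathbf x^*;\mathbf p_{t-1})$. We apply Theorems 1 and 2 with a sufficiently small constant $\varepsilon'>0$.

(a) Fix $\xi'\in(\xi(\lambda),\frac32]$ with $\xi'\le\xi(\lambda)+\varepsilon$, and let $T=\lfloor2^{\xi'n}\rfloor$. For $t\le T$ we have $s_{t-1}\le(1+\xi'n\ln2)/\kappa=O(n^{1/3})$. Since $\beta^2(\kappa^*)^3=(n\ln2)^2$, Theorem 1 gives, with high probability,

$$\frac1n\log_2\sum_{t\le T}\phi_t\ge\xi'-1-(1+\varepsilon')\frac{4\xi'^3}{27\lambda^3}-o(1).$$

For small $\varepsilon'$, the right side has a positive limit. The first bound of Lemma 3 proves (a).

(d) For $t\le2^{(1-\varepsilon)n}$ we have $\sqrt n\,s_{t-1}=O(n^{3/2}/\kappa)=o(n)$. The upper bound of Theorem 1 gives $\phi_t\le2^{-n+o(n)}$ for all these $t$, with high probability. Since $N=2^{o(n)}$, the second bound of Lemma 3 proves (d).

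For the remaining parts, use $S_{k,m}$ with $k=\lfloor\mu\kappa^*\rfloor$, where $\mu\in(0,1)$ is a constant and $m$ is chosen for $\varepsilon'$. By Theorem 2, with high probability, for all finite $t\le H$,

$$N\phi_t\le2^{-n(1-(1+\varepsilon')\mu^{3/2}-o(1))}\;t^{-(1-\varepsilon')k/\kappa}.\tag{17}$$

(c) Choose $\mu\in(\lambda,1)$. Then choose $\varepsilon'$ so that $(1+\varepsilon')\mu^{3/2}<1$ and $(1-\varepsilon')\mu>\lambda$. The sum of the right side of (17) over all $t\ge1$ tends to zero. Lemma 3 proves (c).

(b) The case $\lambda=\infty$ follows from (d). Otherwise write $\xi=\xi(\lambda)$, and take $\mu=(2\xi/(3\lambda))^2$, so that $\mu<1<\lambda$. The sum of the right side of (17) over $t\le2^{(\xi-\varepsilon)n}$ is at most $2^{n(E+O(\varepsilon')+o(1))}$, where

$$E=-1+\mu^{3/2}+(\xi-\varepsilon)(1-\mu/\lambda).$$

By (16), $E=-\varepsilon(1-\mu/\lambda)<0$. For small $\varepsilon'$, Lemma 3 completes the proof. □

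## 4. Discussion and conclusion

Within the family $\alpha_t=1/(\kappa t)$, and under our standing assumptions, the two natural guarantees have different thresholds. Almost sure success on every objective function requires $\kappa\ge n$, by Remark 2, and (1) shows that this suffices. Success with high probability has its threshold at $\kappa^*$. For example, with a large sample and an elite fraction of one tenth, $I\approx1.755$ and $\kappa^*\approx0.88\,n^{2/3}$. The smoothing parameters $1/(nt)$ considered in [2] can therefore be enlarged by a factor of order $n^{1/3}$, and by no larger order.

The transition is abrupt. As $\lambda$ decreases to 1, the worst-case search time exponent $\xi(\lambda)$ rises only to $3/2$. Below 1, the worst-case search time is infinite with high probability.

The guarantee also has a price on easy problems. By Theorem 3(c), applied along subsequences, any choice of $\kappa\ge(\ln n)^2$ that succeeds with high probability on every function has $\liminf\kappa/\kappa^*\ge1$. By Theorem 3(d), it then needs $2^{n-o(n)}$ iterations on every function with a unique optimum, including $S(\mathbf x)=\sum_ix_i$. For $\alpha_t=1/(nt)$ itself, the search time on every such function is $2^{(1+o(1))n}$ with high probability, as it is for uniform random sampling.

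Our results concern the generation of an optimal solution, and do not address convergence of the sampling distribution to a unit mass. They leave open the critical case $\lambda=1$, and elite fractions that tend to zero. Finally, the functions $S_{k,m}$ were designed to attain the general bound. It would be interesting to know whether structured problems, such as the max-cut problem used as an illustration in [2], have a threshold of smaller order than $n^{2/3}$.
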